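# A short proof of the conjugate gradient error bound for generalized least squares problems, in corrected form

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan and Iusem stated a Chebyshev-type error bound for the conjugate gradient method applied to

$$\min\,(Ax-b)^{\mathrm T}W^{-1}(Ax-b),$$

where $W$ is symmetric positive definite and a nonsingular square block $A_1$ of $A$ serves as preconditioner. For the approximations to $x$ recovered by their algorithm the bound is false, already when $W=I$. We prove that, in exact arithmetic, it holds with the same constant for the fitted vectors of their algorithm, and that it holds as printed for conjugate gradients on the normal equations preconditioned by $A_1$. The proof compares a linear combination of the errors with the same combination taken with alternating signs. It uses no Krylov subspace, minimization property or polynomial approximation. The accompanying comparison with SOR is also corrected.

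*Keywords:* Conjugate gradient method; Generalized least squares; Error bound

*AMS classifications:* 65F10, 65F20

## 1. Introduction

Yuan and Iusem [10] studied the generalized least squares problem

$$\min_{x\in\mathbb R^n}(Ax-b)^{\mathrm T}W^{-1}(Ax-b),\qquad A=\begin{pmatrix}A_1\\A_2\end{pmatrix}\in\mathbb R^{m\times n},\tag{1.1}$$

where $m>n$, the block $A_1\in\mathbb R^{n\times n}$ is nonsingular, and $W$ is symmetric positive definite. As an alternative to Paige's direct method [9], and extending Freund's work [7] on the case $W=I$, they applied the conjugate gradient (CG) method to a reduced system of order $m-n$.

Let $x^*$ solve (1.1), let $\mu_{\min}$ and $\mu_{\max}$ be the extreme eigenvalues of $W$, and put

$$P=A_2A_1^{-1},\qquad \alpha=\|P\|_2,\qquad \beta=\mu_{\max}/\mu_{\min}.$$

For $\kappa\ge1$ define

$$C_k(\kappa)=\frac{2q^k}{1+q^{2k}},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}=\frac{\kappa-1}{(1+\sqrt\kappa)^2},\tag{1.2}$$

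with $C_0=1$. The main estimate of [10], its Theorem 3.4, reads

$$\|A(x^*-x_k)\|_{W^{-1}}\le C_k(\kappa)\,\|A(x^*-x_0)\|_{W^{-1}},\qquad \kappa=(1+\alpha^2)\beta.\tag{1.3}$$

This statement needs a correction. The algorithm of [10] iterates on a weighted residual $r_k$ and recovers $x_k$ from it. **For these $x_k$, inequality (1.3) is false, and no other constant makes it true in general** (Examples 3.4 and 3.5). The last step of the published proof treats $Ax_k$ as equal to the fitted vector $b-Wr_k$, but the two differ until the iteration terminates.

We prove the following statements instead, under the hypotheses above and for every starting vector.

- Inequality (1.3) holds for the algorithm of [10] with $b-Wr_k$ in place of $Ax_k$. This is estimate (3.12) of [10], which the published argument reaches before its last step.
- Inequality (1.3) holds as printed when CG is applied to the normal equations preconditioned by $A_1$.
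- The recovered $x_k$ satisfy a bound with the same factor $C_k(\kappa)$, multiplied by $\sqrt{\kappa-1}$ and measured against the initial error of the fitted vector.

The argument in [10] quotes the classical CG estimate and adds three lemmas on condition numbers and monotonicity. Those lemmas are easily avoided, so the substance lies in the quoted estimate. Its standard proof (see [1, 4]) has five steps:

1. establish the orthogonality relations of Hestenes and Stiefel [8];
2. identify the search space with a Krylov subspace;
3. deduce that CG solves a polynomial minimization problem;
4. bound a matrix polynomial by its values on the spectrum;
5. construct and evaluate a shifted Chebyshev polynomial.

Proofs without polynomials have been given by Karimi and Vavasis [11] and by Diakonikolas and Orecchia [5]. Their factors per step for the squared error are $(1+\kappa^{-1/2})^{-1}$ and $1-\kappa^{-1/2}$, against $q^2\approx1-4\kappa^{-1/2}$, so they do not yield (1.2). Closest in spirit to our argument is the one in Chewi's notes [3, Theorem 5.4], which obtains the accelerated order of convergence from a descent inequality and the orthogonality of the gradients.

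Our proof gives the full constant (1.2). It keeps step 1 and replaces steps 2–5 by one observation: the length of a sum of orthogonal vectors does not depend on their signs. For two vectors this is a familiar route to the inequalities of Wielandt and Kantorovich (for which see [2]). We have not seen it applied to $k$ steps of CG.

Section 2 describes the algorithm. Section 3 contains the proof and the counterexamples. Section 4, which is not needed for the error bound, treats the comparison with SOR, and Section 5 contains closing remarks.

Arithmetic is exact throughout. We write $\|\cdot\|$ for the Euclidean norm and $\|w\|_D^2=w^{\mathrm T}Dw$ for positive definite $D$.

## 2. Preconditioned conjugate gradient algorithm

For a symmetric positive definite system $Sy=c$ and any $y_0$, the CG method [8] sets $p_0=v_0=c-Sy_0$ and computes

$$\begin{aligned}
\lambda_j&=\frac{\|v_j\|^2}{\|p_j\|_S^2},&\qquad y_{j+1}&=y_j+\lambda_jp_j,\\
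v_{j+1}&=v_j-\lambda_jSp_j,& p_{j+1}&=v_{j+1}+\frac{\|v_{j+1}\|^2}{\|v_j\|^2}\,p_j.
\end{aligned}\tag{2.1}$$

Thus $v_j=c-Sy_j$. If $v_j=0$, the method stops and all later iterates are taken equal to $y_j$.

We recall the reduction of [10]. Partition $b$ and $W$ conformally with $A$, and let

$$Z=\begin{pmatrix}-P^{\mathrm T}\\ I\end{pmatrix},\qquad E=Z^{\mathrm T}WZ.$$

The columns of $Z$ form a basis of the null space of $A^{\mathrm T}$. Since $A^{\mathrm T}W^{-1}(b-Ax^*)=0$, there is a vector $y^*$ with

$$b=Ax^*+WZy^*.\tag{2.2}$$

Multiplication by $Z^{\mathrm T}$ shows that $y^*$ solves

$$Ey=Z^{\mathrm T}b.\tag{2.3}$$

The unknown $y$ is called $r_2$ in [10].

**Algorithm 2.1** (Yuan and Iusem).

(1) Apply (2.1) to (2.3), obtaining iterates $y_k$ and weighted residuals $r_k=Zy_k$.

(2) Recover $x_k=x(y_k)$, where

$$x(y)=A_1^{-1}\bigl[b_1+(W_{11}P^{\mathrm T}-W_{12})y\bigr].$$

The definition of $x(y)$ makes the first block of $b-Ax(y)-WZy$ vanish. Multiplying this vector by $Z^{\mathrm T}$ then gives its second block, so

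$$b-Ax(y)-WZy=\begin{pmatrix}0\\E(y^*-y)\end{pmatrix}.\tag{2.4}$$

A second way to apply CG to (1.1), which requires solving systems with $W$, is through the preconditioned normal equations

$$Nz=Y^{\mathrm T}W^{-1}b,\qquad Y=AA_1^{-1}=\begin{pmatrix}I\\P\end{pmatrix},\qquad N=Y^{\mathrm T}W^{-1}Y.\tag{2.5}$$

Their solution is $z^*=A_1x^*$.

## 3. Error bound

The first lemma is due to Hestenes and Stiefel [8]. We include its proof so that nothing about CG is assumed.

**Lemma 3.1.** *In* (2.1), *$v_j$ is orthogonal to $v_i$ and to $p_i$ for all $i<j$.*

**Proof.** Suppose that $v_0,\dots,v_j$ are nonzero and mutually orthogonal. The recurrence for the directions gives

$$p_l=\|v_l\|^2\sum_{i\le l}\frac{v_i}{\|v_i\|^2}\qquad(l\le j).$$

Hence $p_0,\dots,p_l$ and $v_0,\dots,v_l$ have the same span, and $p_j^{\mathrm T}v_i=\|v_j\|^2$ for every $i\le j$. In particular $p_j\ne0$, and for $i<j$,

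$$\lambda_i\,p_j^{\mathrm T}Sp_i=p_j^{\mathrm T}(v_i-v_{i+1})=0.$$

In $p_i^{\mathrm T}v_{j+1}=p_i^{\mathrm T}v_j-\lambda_jp_i^{\mathrm T}Sp_j$, both terms therefore vanish if $i<j$, and both equal $\|v_j\|^2$ if $i=j$. So $v_{j+1}$ is orthogonal to $p_0,\dots,p_j$, and hence to $v_0,\dots,v_j$. The lemma follows by induction. □

The second lemma is the classical estimate, with the proof announced in the introduction.

**Lemma 3.2.** *Let $S$ be symmetric with eigenvalues in $[\mu,\kappa\mu]$, where $\mu>0$. Then the errors $e_j=S^{-1}c-y_j$ of* (2.1) *satisfy*

$$\|e_k\|_S\le C_k(\kappa)\,\|e_0\|_S.$$

**Proof.** We may assume $k\ge1$ and $e_k\ne0$. Then $\kappa>1$, because $S=\mu I$ gives $e_1=0$. Write

$$e_0=d_0+\dots+d_k,\qquad d_j=e_j-e_{j+1}=\lambda_jp_j\quad(j<k),\qquad d_k=e_k.$$

Since $Se_j=v_j$, Lemma 3.1 gives $d_i^{\mathrm T}Se_j=0$ for $i<j\le k$. Hence $d_0,\dots,d_k$ are $S$-orthogonal.

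Let $s_{-1}=s_0=0$ and let $s_1,\dots,s_{k+1}$ be real numbers. Consider

$$\begin{aligned}
f&=\sum_{j=0}^k(s_{j+1}+s_j)\,d_j&&=\sum_{j=0}^k(s_{j+1}-s_{j-1})\,e_j,\\
g&=\sum_{j=0}^k(-1)^j(s_{j+1}-s_j)\,d_j&&=\sum_{j=0}^k(-1)^j(s_{j+1}-s_{j-1})\,e_j.
\end{aligned}$$

The vectors $Se_j$ are orthogonal, so $\|Sf\|=\|Sg\|$. Therefore

$$\mu\|f\|_S^2\le\|Sf\|^2=\|Sg\|^2\le\kappa\mu\|g\|_S^2.$$

Expanded in the $S$-orthogonal vectors $d_j$, this says

$$\sum_{j=0}^k\Bigl[(s_{j+1}+s_j)^2-\kappa(s_{j+1}-s_j)^2\Bigr]\,\|d_j\|_S^2\le0.\tag{3.1}$$

We choose the numbers so that the first $k$ brackets are equal and the last is as large as possible:

$$s_j=q^{-j}-q^j\quad(0\le j\le k),\qquad s_{k+1}=\frac{\kappa+1}{\kappa-1}\,s_k.$$

Put $\gamma=4\kappa/(\kappa-1)=(1+q)^2/q$. The last bracket equals $\gamma s_k^2$. Since $\sqrt\kappa\,(1-q)=1+q$, each of the others equals

$$(1+q)^2\bigl[(q^{-j-1}-q^j)^2-(q^{-j-1}+q^j)^2\bigr]=-4\gamma.$$

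Thus (3.1) becomes

$$s_k^2\,\|e_k\|_S^2\le4\sum_{j<k}\|d_j\|_S^2=4\|e_0\|_S^2-4\|e_k\|_S^2.$$

As $s_k^2+4=(q^{-k}+q^k)^2$, this is the assertion. □

We can now prove the corrected form of Theorem 3.4 of [10].

**Theorem 3.3.** *Let $W$ be symmetric positive definite, let $A_1$ be nonsingular, and put $\kappa=(1+\alpha^2)\beta$. The following hold for every starting vector and every $k\ge0$.*

(a) *The fitted vectors $u_k=b-Wr_k$ of Algorithm* 2.1 *satisfy $\|Ax^*-u_k\|_{W^{-1}}=\|y^*-y_k\|_E$ and*

$$\|Ax^*-u_k\|_{W^{-1}}\le C_k(\kappa)\,\|Ax^*-u_0\|_{W^{-1}}.$$

(b) *If $z_k$ are the CG iterates for* (2.5) *and $\tilde x_k=A_1^{-1}z_k$, then*

$$\|A(x^*-\tilde x_k)\|_{W^{-1}}\le C_k(\kappa)\,\|A(x^*-\tilde x_0)\|_{W^{-1}}.$$

(c) *The vectors $x_k$ recovered by Algorithm* 2.1 *satisfy*

$$\|A(x^*-x_k)\|_{W^{-1}}\le\sqrt{\kappa-1}\;C_k(\kappa)\,\|Ax^*-u_0\|_{W^{-1}}.$$

**Proof.** The eigenvalues of $Z^{\mathrm T}Z=I+PP^{\mathrm T}$ and of $Y^{\mathrm T}Y=I+P^{\mathrm T}P$ lie in $[1,1+\alpha^2]$. Hence the Rayleigh quotients of $E$ lie in $[\mu_{\min},\kappa\mu_{\min}]$, and those of $N$ lie in $[\mu_{\max}^{-1},\kappa\mu_{\max}^{-1}]$. Lemma 3.2 therefore applies to both matrices. It gives (a) because $Ax^*-u_k=-WZ(y^*-y_k)$ by (2.2), and it gives (b) because $A(x^*-\tilde x_k)=Y(z^*-z_k)$.

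For (c), put $e=y^*-y_k$. By (2.2) and (2.4),

$$A(x^*-x_k)+WZe=\begin{pmatrix}0\\Ee\end{pmatrix}.\tag{3.2}$$

The two terms on the left are $W^{-1}$-orthogonal, since $A^{\mathrm T}Z=0$. Hence

$$\|A(x^*-x_k)\|_{W^{-1}}^2+\|e\|_E^2\le\mu_{\min}^{-1}\|Ee\|^2\le\kappa\|e\|_E^2,$$

and (c) follows from (a). □

Equation (3.2) also locates the error in [10]. Formula (3.15) there rests on the two terms on the left of (3.2) being equal up to sign. Being $W^{-1}$-orthogonal, they can be so only if $e=0$. The following examples show that the conclusion fails too. Both have $m=3$, $n=1$ and the starting vector $y_0=0$ prescribed in the algorithm of [10].

**Example 3.4.** Let $W=I$, $A=(1,2,0)^{\mathrm T}$ and $b=(0,1,2)^{\mathrm T}$. Then

$$\kappa=5,\qquad E=\operatorname{diag}(5,1),\qquad Z^{\mathrm T}b=(1,2)^{\mathrm T},\qquad x(y)=(2,0)\,y.$$

One CG step gives $y_1=\frac59(1,2)^{\mathrm T}$. So $x_0=0$ and $x_1=\frac{10}9$, while $x^*=\frac25$. Therefore

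$$\frac{\|A(x^*-x_1)\|}{\|A(x^*-x_0)\|}=\frac{16}9>\frac23=C_1(5),$$

contrary to (1.3).

**Example 3.5.** Let

$$A=\begin{pmatrix}1\\0\\0\end{pmatrix},\qquad b=\begin{pmatrix}0\\1\\2\end{pmatrix},\qquad W=\begin{pmatrix}2&1&-1\\1&1&0\\-1&0&2\end{pmatrix}.$$

The leading principal minors of $W$ are $2,1,1$, so $W$ is positive definite. Here

$$E=\operatorname{diag}(1,2),\qquad x(y)=(-1,1)\,y,\qquad y^*=(1,1)^{\mathrm T},\qquad y_1=\tfrac59(1,2)^{\mathrm T}.$$

Thus $x_0=x^*=0$ but $x_1=\frac59$. Inequality (1.3) fails whatever constant replaces $C_1(\kappa)$.

## 4. Comparison results

Identity (2.4) also gives a direct proof of the Krylov subspace inclusions in Theorem 4.2 of [10], which are deduced there from a lemma of Freund [7]. The plan of comparing SOR with CG through a common Krylov subspace is Freund's.

Write $\xi_k,\rho_k,\eta_k$ for the SOR approximations to $x^*$ and to the two blocks of the weighted residual. For the 2-cyclic splitting (4.3)–(4.5) of [10], the iteration is

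$$\begin{aligned}
\xi_{k+1}&=(1-\omega)\xi_k+\omega\,x(\eta_k),\\
\rho_{k+1}&=(1-\omega)\rho_k-\omega P^{\mathrm T}\eta_k,\\
\eta_{k+1}&=(1-\omega)\eta_k+\omega W_{22}^{-1}\bigl(b_2-A_2\xi_{k+1}-W_{12}^{\mathrm T}\rho_{k+1}\bigr).
\end{aligned}\tag{4.1}$$

Algorithm 1.1 of [10] lists the update of $\rho$ last, but (4.1) is the ordering analysed there. When $W_{12}=0$, the ordering does not affect $\xi_k$ or $\eta_k$. We take the consistent start required by Lemma 4.1 of [10],

$$\eta_0=y_0,\qquad \xi_0=x(y_0),\qquad \rho_0=-P^{\mathrm T}y_0.\tag{4.2}$$

Put $M=W_{22}^{-1}E$, $K_0=\{0\}$ and $K_k=\operatorname{Span}\{M^j(y^*-y_0):1\le j\le k\}$.

**Theorem 4.1.** *For every $\omega$, the iterates* (4.1) *started from* (4.2) *have the form $\xi_k=x(w_k)$, $\rho_k=-P^{\mathrm T}w_k$, where*

$$\eta_k,\ w_{k+1}\in y_0+K_k\qquad(k\ge0).$$

**Proof.** Define $w_0=y_0$ and $w_{k+1}=(1-\omega)w_k+\omega\eta_k$. The formulas for $\xi_k$ and $\rho_k$ hold because $x(\cdot)$ is affine. By the second block of (2.4), the last line of (4.1) becomes

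$$\eta_{k+1}=(1-\omega)\eta_k+\omega w_{k+1}+\omega M(y^*-w_{k+1}).$$

The inclusions follow by induction from $\eta_0=w_1=y_0$. □

These are the inclusions (4.7)–(4.9) of [10]. The matrix used there is $I-M$, which generates the same Krylov subspaces as $M$.

**Corollary 4.2.** *Let $y_k$ be the iterates of CG for* (2.3), *preconditioned by $W_{22}$ and started at $y_0$. (For $W_{22}=I$ these are the iterates of Algorithm* 2.1.*) If $\eta_k$ is given by* (4.1) *and* (4.2), *then*

$$\|y^*-y_k\|_E\le\|y^*-\eta_k\|_E.$$

**Proof.** The preconditioned method is (2.1) for the matrix $W_{22}^{-1/2}EW_{22}^{-1/2}$ and the unknown $W_{22}^{1/2}y$. After this change of variables we may take $M=E$. We may also assume $y_k\ne y^*$.

By (2.1), the vectors $y_k-y_0$ and $v_0,\dots,v_{k-1}$ lie in $K_k$. The latter are nonzero and orthogonal, so they span $K_k$. Hence $v_k=E(y^*-y_k)$ is orthogonal to $K_k$, and $y_k$ is the point of $y_0+K_k$ nearest to $y^*$ in the $E$-norm. Theorem 4.1 completes the proof. □

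Corollary 4.3 of [10] asserts instead that $\|b-Ax_k\|_{W^{-1}}\le\|b-A\xi_{k+1}\|_{W^{-1}}$ for the $x_k$ of Algorithm 2.1. This fails in Example 3.4. There $\xi_2=2\omega^2$, so $\omega=1/\sqrt5$ gives $\xi_2=x^*$, whereas $x_1\ne x^*$.

## 5. Remarks and conclusions

The error bound rests on the orthogonality relations of Lemma 3.1 and on the single inequality (3.1). The weights $q^{-j}-q^j$ are proportional to values of Chebyshev polynomials of the second kind, which explains why the classical constant appears. No property of those polynomials enters the proof.

For $W=I$ we have $q=\bigl(\alpha/(1+\sqrt{1+\alpha^2})\bigr)^2$, and Theorem 3.3(b) becomes Freund's bound [7] in the form quoted in [10, (5.1)].

The counterexamples do not affect the validity of Algorithm 2.1. It avoids $W^{-1}$, it reaches $x^*$ in at most $m-n$ steps by Lemma 3.1, and its intermediate errors obey Theorem 3.3(c). Its progress, however, cannot be bounded in terms of the initial error in $x$ alone. This agrees with the experiments of Foschi [6], who reports nonmonotone behaviour of the recovered estimates for a related method based on the augmented system.
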